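\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\tb}{\tilde{\beta}}
\newtheorem{theorem}{Theorem}

\title{One Jensen Inequality Is Enough:\\ A Short Proof of Muon's Preconditioned Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon moves a weight matrix along the polar factor of its gradient. Nguyen et al.\ (2026) attribute its speed to a convergence factor $1-\ta/\tb$, where $\ta$ and $\tb$ are the extreme eigenvalues of the preconditioned Hessian. Their proof estimates the decrease in one step, derives a preconditioned Polyak--\L{}ojasiewicz inequality, and combines the two. We show that neither estimate is needed. With the origin at the new iterate, the old iterate maximizes a concave function, and one application of Jensen's inequality gives the rate. The argument covers the constant-Hessian model of the original proof, with the same step size and constants. It also covers non-quadratic losses when the eigenvalue bounds hold globally; an example shows that bounds at the iterates alone do not suffice. Finally, keeping a term that our proof discards gives the sharp factor $(1-\ta/\tb)^2$.
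\end{abstract}

\section{Introduction}

A convergence proof for a first-order optimizer has to turn information about curvature into progress in the loss. The customary route passes through the size of the gradient. One shows that a large gradient produces a large decrease, and then that a large optimality gap forces a large gradient. For a preconditioned optimizer, both estimates must be carried out in the norm dual to the geometry of the step.

Muon~\citep{jordan} is such an optimizer, with a preconditioner built from the current gradient. \citet{nguyen} follow the customary route to their main convergence result (their Theorem~4): at learning rate $1/\tb$, the optimality gap contracts by $1-\ta/\tb$. Under a Kronecker-factored curvature model, they then show that $\ta/\tb$ exceeds the corresponding ratio for gradient descent (GD) by a factor equal to the condition number of the gradient (their Theorem~5). Most of the work lies in their Lemma~1, which establishes relative smoothness and a relative Polyak--\L{}ojasiewicz (PL) inequality. The gradient norm that this lemma controls cancels from the final bound. \emph{Can the rate be proved without estimating it at all?}

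It can, by a proof whose only input from Muon is the polar decomposition of the gradient. We make three contributions:

1. \textbf{A shorter proof.} We obtain the factor $1-\ta/\tb$ from one stationarity equation and one two-point Jensen inequality (Theorem~\ref{thm:main}). The proof uses no PL inequality, no dual norm and no minimization of a quadratic model, and it neglects no Taylor remainder.

2. \textbf{The sharp factor.} Our proof discards exactly the term on which the customary proof depends. The two gains therefore multiply, giving $(1-\ta/\tb)^2$ (Theorem~\ref{thm:sharp}). This factor is known for GD~\citep{taylor}; what we add is an elementary derivation.

3. \textbf{The scope of the statement.} The original theorem does not say where the Hessian and the preconditioner are evaluated. We make this explicit, and show by exact examples that two looser readings are false (Section~\ref{sec:examples}).

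\section{Related Work}

\textbf{Linear rates for gradient methods.}
Combining sufficient decrease with gradient domination goes back to \citet{polyak}; see also \citet{karimi}. The shortest earlier argument we know in a changing metric is of the kind given by \citet{karimireddy} for Newton's method. It places the loss between two tangent quadratic models, minimizes both, and compares the minima. We keep the upper model, written as the concavity of a difference as in the literature on relative smoothness~\citep{bauschke,lu}, and replace the rest by Jensen's inequality at an extrapolated point. The ingredients are standard, but we do not know an earlier source for this use of them.

\citet{taylor} prove the squared factor for GD by performance estimation, for a wider range of step sizes than ours and with proximal terms. \citet{thomsen} use semidefinite programs to look for simpler proofs of this type. \citet{uschmajew} transfer the squared factor to variable-metric methods by treating each update as a gradient step in its own inner product. We adopt that viewpoint, and the inequality in Theorem~\ref{thm:sharp} could also be deduced in their way from the result of Taylor et al. Our proofs invoke none of these results.

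\textbf{Convergence of Muon.}
The closest work is \citet{nguyen}, to whom the formulas in Theorems~\ref{thm:lr}, \ref{thm:main} and~\ref{thm:kfac} are due. \citet{gonon} show on an isotropic quadratic that exact polar updates with a constant learning rate generically fail to reach the minimizer. \citet{jawanpuria} extend this to anisotropic matrix quadratics. They also prove linear convergence for spectral updates with bounded preconditioners, again through a decrease estimate and a PL inequality. These nonconvergence results are the reason our constants carry a time index.

\section{Preliminaries}

Let $\Ls:\mathbb{R}^{m\times n}\to\mathbb{R}$, with $m\le n$, be twice continuously differentiable, and let $\Ls^*=\inf\Ls>-\infty$. We write $\langle A,B\rangle=\tr(A^\top B)$. Hessians act on matrices through column stacking, denoted $\vecop$.

\subsection{Muon Optimizer}
As in \citet{nguyen}, we consider full gradients, exact orthogonalization and no momentum:
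\begin{equation}\label{eq:muon}
G_t=\nabla\Ls(W_{t-1}),\qquad S_t=(G_tG_t^\top)^{1/2},\qquad O_t=S_t^{-1}G_t,\qquad W_t=W_{t-1}-\eta_tO_t .
\end{equation}
The preconditioner is $P_t=I_n\otimes S_t^{-1}$. Its definition requires $G_t$ to have full row rank, which we assume at the steps under consideration. The eigenvalues of $S_t$ are the singular values $\sigma_1\ge\dots\ge\sigma_m>0$ of $G_t$, and $O_tO_t^\top=I_m$.

\subsection{Gradient Descent Optimizer}
GD is the iteration~\eqref{eq:muon} with $S_t$ replaced by $I_m$, so that $O_t=G_t$.

\subsection{K-FAC Hessian Model}
For a layer with input matrix $X\in\mathbb{R}^{b\times n}$, \citet{nguyen} use the following variant of the K-FAC model~\citep{martens}:
\begin{equation}\label{eq:kfac}
H=X^\top X\otimes G_tG_t^\top .
\end{equation}
It enters only in Theorem~\ref{thm:kfac}.

\section{Theoretical Analysis}

\subsection{Analysis on Learning Rate}

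For completeness, we first record the descent thresholds of \citet[Theorems~1 and~2]{nguyen}. They are a direct computation, and the convergence analysis does not depend on them.

\begin{theorem}\label{thm:lr}
Suppose that $\nabla^2\Ls\preceq\beta I$ everywhere, with $\beta>0$. A GD step strictly decreases the loss if $0<\eta_t<\frac2\beta$, and a Muon step does so if $0<\eta_t<\frac{2}{\beta}\cdot\frac1m\sum_{i=1}^m\sigma_i$.
\end{theorem}

See Appendix~\ref{app:lr} for the proof.

\subsection{Analysis on Convergence Rate}

\subsubsection{Curvature Constants}

The baseline is Polyak's theorem: if $\Ls$ is $\beta$-smooth and satisfies the PL inequality $\frac12\|\nabla\Ls\|_F^2\ge\alpha(\Ls-\Ls^*)$ with $\alpha>0$, then GD with step $1/\beta$ contracts the gap by $1-\alpha/\beta$. For Muon, the constants are measured after preconditioning.
\begin{itemize}
\item \textbf{C:} The numbers $0<\ta_t\le\tb_t$ are such that, for every $W$, all eigenvalues of $P_t\nabla^2\Ls(W)$ lie in $[\ta_t,\tb_t]$.
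\end{itemize}
For symmetric $H$, the matrix $P_tH$ is self-adjoint in the inner product $v^\top P_t^{-1}w$, with Rayleigh quotient $v^\top Hv/v^\top P_t^{-1}v$. Thus (C) says that
\begin{equation}\label{eq:curv}
\ta_tP_t^{-1}\preceq\nabla^2\Ls(W)\preceq\tb_tP_t^{-1}\qquad\text{for every }W .
\end{equation}

\citet{nguyen} list smoothness and the PL inequality as their assumptions. Their proof, however, replaces the loss by its second-order expansion with a single matrix $H$, uses that expansion all the way to the minimizer, and needs $\ta>0$. In that model, (C) holds with precisely their constants,
\[
\ta_t=\lambda_{\min}(P_tH),\qquad \tb_t=\lambda_{\max}(P_tH).
\]
Condition (C) also allows the Hessian to vary. It implies strong convexity, as their model does. Section~\ref{sec:examples} shows that their two listed assumptions, with $H$ taken only at the current iterate, do not imply the rate.

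\subsubsection{Convergence Rate of Muon}

\begin{theorem}[Main theorem]\label{thm:main}
Under (C), Muon with $\eta_t=1/\tb_t$ satisfies
\begin{equation}\label{eq:main}
\Ls(W_t)-\Ls^*\le\Big(1-\frac{\ta_t}{\tb_t}\Big)\big(\Ls(W_{t-1})-\Ls^*\big).
\end{equation}
In particular, if $\ta_s/\tb_s\ge\ta/\tb$ for all $s\le t$, then
\[
\Ls(W_t)-\Ls^*\le\Big(1-\frac{\ta}{\tb}\Big)^t\big(\Ls(W_0)-\Ls^*\big).
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Its idea is to prolong the line from the minimizer through $W_t$ to an auxiliary point, chosen so that $W_t$ is an average in which the minimizer has weight $\ta_t/\tb_t$. By the upper curvature bound, the loss at the auxiliary point exceeds $\Ls(W_{t-1})$ by at most a quadratic term. By the lower curvature bound, averaging gains a quadratic term. With this weight, the two terms cancel exactly.

For comparison, the original proof derives an upper and a lower tangent model, applies the Cauchy--Schwarz inequality for a pair of dual norms, and maximizes a scalar quadratic to reach the relative PL inequality. It then computes the decrease of the step in the same norm. Of these steps we retain only the upper model, which takes one line. Everything else is replaced by Jensen's inequality and the identity $(1-\rho)^2+\rho(1-\rho)=1-\rho$.

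Since the usual guaranteed decrease has not been spent, it can supply a second factor.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, inequality~\eqref{eq:main} holds with the factor $(1-\ta_t/\tb_t)^2$.
\end{theorem}

Appendix~\ref{app:sharp} gives the additional lines, and Section~\ref{sec:examples} gives a case of equality. Both proofs use only~\eqref{eq:curv}, $S_t\succ0$ and $S_tO_t=G_t$. They therefore apply unchanged to GD when $0\prec\alpha I\preceq\nabla^2\Ls\preceq\beta I$.

\subsubsection{Comparison with Gradient Descent}

It remains to evaluate the two ratios in the Kronecker model, as in \citet[Theorem~5]{nguyen}.

\begin{theorem}\label{thm:kfac}
Let $H$ be given by~\eqref{eq:kfac}, where $X^\top X$ has eigenvalues $a_1\ge\dots\ge a_n>0$. Let $\alpha,\beta$ be the smallest and largest eigenvalues of $H$, and let $\ta_t,\tb_t$ be those of $P_tH$. Then
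\[
\text{(i)}\ \ \frac\alpha\beta=\frac{a_n\sigma_m^2}{a_1\sigma_1^2},\qquad
\text{(ii)}\ \ \frac{\ta_t}{\tb_t}=\frac{a_n\sigma_m}{a_1\sigma_1},\qquad
\text{(iii)}\ \ \frac\alpha\beta=\frac{\ta_t}{\tb_t}\sqrt{\frac{\lambda_{\min}(G_tG_t^\top)}{\lambda_{\max}(G_tG_t^\top)}}\le\frac{\ta_t}{\tb_t}.
\]
The last inequality is strict exactly when $\sigma_1>\sigma_m$.
\end{theorem}

In this model, Muon thus has the better guaranteed factor unless the gradient spectrum is already flat. Appendix~\ref{app:kfac} gives the original eigenvalue computation, written in a common eigenbasis.

\section{Examples}\label{sec:examples}

Three trajectories that can be computed exactly mark the limits of the statements above.

\textbf{The squared factor is attained.}
Take $m=1$, $n=2$ and $\Ls(w_1,w_2)=\frac12(rw_1^2+w_2^2)$, with $0<r<1$. At $W_{t-1}=(w,0)$ with $w>0$, we have $S_t=rw$ and $O_t=(1,0)$. The eigenvalues of $P_tH$ are $\ta_t=1/w$ and $\tb_t=1/(rw)$. Hence $W_t=((1-r)w,0)$, and every step multiplies the loss by exactly $(1-r)^2=(1-\ta_t/\tb_t)^2$.

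\textbf{The constants must follow the preconditioner.}
In the same example, take $r=2/3$ and $W_0=(1,0)$, and freeze the learning rate at $1/\tb_1=2/3$. The first coordinate runs through $1,\frac13,-\frac13,\frac13,\dots$, so the loss does not tend to zero. This is the oscillation described by \citet{gonon}.

\textbf{The Hessian at the iterates is not enough.}
Take $m=n=1$ and $\Ls(w)=w^2+1-\cos w$, so that $\Ls^*=0$. Since $1\le\Ls''\le3$, this loss is $3$-smooth and satisfies the PL inequality with $\alpha=1$. At $w=\pm\pi$, the gradient is $\pm2\pi$ and the Hessian is $1$. Using only these values gives $\ta=\tb=1/(2\pi)$ at both points, and a predicted factor of zero. Yet the step $\eta=2\pi$ sends $\pi$ to $-\pi$ and back, and the loss never decreases. Under this reading the original statement is false, so some control of the curvature away from the iterates is necessary.

\section{Conclusion}

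Muon's preconditioned convergence factor follows from the identity $G_t=S_tO_t$ and a single Jensen inequality centered at the new iterate. The decrease estimate and the PL inequality are not needed for it, and adding them back squares the factor, which is optimal at this learning rate. We do not know whether an equally short argument exists with momentum or stochastic gradients.

\appendix

\section{Mathematical Proofs}

\subsection{Proof of Theorem~\ref{thm:lr}}\label{app:lr}
\begin{proof}
Taylor's theorem with Lagrange remainder gives
\[
\Ls(W_t)-\Ls(W_{t-1})\le-\eta_t\langle G_t,O_t\rangle+\tfrac\beta2\eta_t^2\|O_t\|_F^2 .
\]
For GD, $O_t=G_t\ne0$. For Muon, $O_tO_t^\top=I_m$ gives $\|O_t\|_F^2=m$ and $\langle G_t,O_t\rangle=\tr S_t=\sum_i\sigma_i$. In each case the right side is negative on the stated interval.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
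\begin{proof}
Fix $t$ and $0<\rho<\ta_t/\tb_t$. Place the origin at the new iterate by setting
\[
F(D)=\Ls(W_t+D)-\Ls^*,\qquad q(D)=\tfrac12\tb_t\langle D,S_tD\rangle\ge0,\qquad D_0=W_{t-1}-W_t=O_t/\tb_t .
\]
The Hessian of $q$ is $\tb_tP_t^{-1}$, so by~\eqref{eq:curv} the function $F-q$ is concave and $F-\rho q$ is convex. Since $\nabla q(D_0)=S_tO_t=G_t=\nabla F(D_0)$, the concave function is stationary, hence maximal, at $D_0$:
\begin{equation}\label{eq:max}
F(Y)-q(Y)\le F(D_0)-q(D_0)\le F(D_0)\qquad\text{for every }Y .
\end{equation}
Given any $Z$, define $Y$ by $\rho Z+(1-\rho)Y=0$, so that $\rho^2q(Z)=(1-\rho)^2q(Y)$. Jensen's inequality for $F-\rho q$ gives
\begin{equation}\label{eq:jensen}
\begin{aligned}
F(0)&\le\rho\big(F(Z)-\rho q(Z)\big)+(1-\rho)\big(F(Y)-\rho q(Y)\big)\\
&=\rho F(Z)+(1-\rho)\big(F(Y)-q(Y)\big).
\end{aligned}
\end{equation}
By~\eqref{eq:max} and $\inf_ZF(Z)=0$, we get $F(0)\le(1-\rho)F(D_0)$. Letting $\rho\uparrow\ta_t/\tb_t$ proves~\eqref{eq:main}, and iterating proves the second claim.
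\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Keep the notation above. Using only the first inequality of~\eqref{eq:max} in~\eqref{eq:jensen} gives
\begin{equation}\label{eq:half}
F(0)\le(1-\rho)\big(F(D_0)-q(D_0)\big).
\end{equation}
We now add the classical PL argument. The convex function $F-\rho q$ lies above its tangent at $D_0$, and $\nabla F(D_0)=\nabla q(D_0)$. Hence, for every $E$,
\[
F(D_0+E)\ge F(D_0)+\langle\nabla q(D_0),E\rangle+\rho q(E)
=F(D_0)+\frac{q(D_0+\rho E)-q(D_0)}{\rho}.
\]
Since $q\ge0$ and $\inf F=0$, it follows that $q(D_0)\ge\rho F(D_0)$. Substituting in~\eqref{eq:half} gives $F(0)\le(1-\rho)^2F(D_0)$. Now let $\rho\uparrow\ta_t/\tb_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kfac}}\label{app:kfac}
\begin{proof}
Choose orthonormal eigenbases with $X^\top Xx_j=a_jx_j$ and $S_tu_i=\sigma_iu_i$. The $mn$ vectors $x_j\otimes u_i$ form a basis in which $H$ is diagonal with entries $a_j\sigma_i^2$, and $P_tH$ is diagonal with entries $a_j\sigma_i$. Taking the smallest and largest entries gives (i) and (ii). Their quotient is $\sigma_m/\sigma_1$, which gives (iii) and the condition for strictness.
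\end{proof}

\section{Limitations}

\textbf{Curvature assumptions.}
Our proof evaluates the loss at an extrapolated point, so it uses the curvature bounds beyond the segments joining $W_{t-1}$ to $W_t$ and to the minimizer. Two variants outside (C) need only~\eqref{eq:max} at $Y=0$. First, if~\eqref{eq:curv} holds with $\ta_t\le0<\tb_t$, the factor in~\eqref{eq:main} is at least one, and the bound follows from $F(0)\le F(D_0)$. Second, one may assume the two conclusions of Lemma~1 of \citet{nguyen} outright, for a possibly nonconvex loss. In our notation they are the first inequality of~\eqref{eq:max} and $q(D_0)\ge(\ta_t/\tb_t)F(D_0)$, and together they give~\eqref{eq:main} at once. That deduction is the classical one, and we claim no simplification of it.

\textbf{Modeling assumptions.}
Like the original analysis, ours concerns an idealized optimizer whose learning rate depends on curvature information. Theorem~\ref{thm:kfac} compares one-step guarantees at a common point under the model~\eqref{eq:kfac}. It neither justifies that model for neural networks nor orders the losses along two different trajectories.

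\end{document}
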